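# The Complexity of Bounded Satisfiability for PCTL over Real, Rational and Simple Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded satisfiability asks whether a PCTL formula has a model with at most $b$ states. Bertrand, Fearnley and Schewe proved it NP-complete, for unary bounds, when the models are *simple* Markov chains built from fair coin tosses. We determine its complexity without this restriction on models. For arbitrary transition probabilities and unary $b$, the problem is $\exists\mathbb{R}$-complete. It remains hard under the promise that the formula has either a model with at most $b$ states or no model at all. For rational probabilities, it is equivalent to Hilbert's tenth problem over $\mathbb{Q}$. We also show that a formula can have a finite model but no simple model of any size. For simple chains, we strengthen NP-completeness to a single formula in which only two thresholds vary, and prove NEXPTIME-completeness for the same formula when $b$ is binary.

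## 1 Introduction

PCTL [7] specifies properties of Markov chains. Chodil and Kučera have shown that its finite and general satisfiability problems are undecidable [5, 6], even when only the eventually and always operators are allowed [6]. A terminating search for a model must therefore be bounded.

Bertrand, Fearnley and Schewe [2] introduced such a search. They considered simple Markov chains, which simulate rational probabilities by tossing fair coins in hidden states. They proved that deciding the existence of a simple model with at most $b$ states is NP-complete in the joint size of formula and model. They also proved that the size of the smallest model is NP-hard to approximate within a polynomial factor.

For arbitrary probabilities, bounded satisfiability can be expressed in the existential theory of the reals [4, Appendix B], which is decidable in PSPACE [3]. To our knowledge, the best lower bound was NP-hardness. This leaves the following question.

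"How hard is it to find a small model, and what is lost by looking only for simple ones?"

**Results**

We show that, with arbitrary probabilities and unary $b$, bounded satisfiability is $\exists\mathbb{R}$-complete. The negative instances of our reduction have no model, finite or infinite, so hardness survives every relaxation of the bound.

With rational probabilities, the problem is equivalent to Hilbert's tenth problem over $\mathbb{Q}$, which a recent preprint proves undecidable [10]. This is exactly the problem of [2] with hidden states left uncounted. Moreover, every real algebraic number is needed in the finite models of some formula. In contrast, if quantitative operators look at most one step ahead, then rational probabilities suffice and the problem with unary $b$ is NP-complete.

We also strengthen the lower bounds for simple chains. The hardness proofs of [2] place a Boolean formula inside the specification. We show that one fixed specification with two variable thresholds is already NP-hard for unary $b$, and NEXPTIME-hard for binary $b$. Again, the negative instances have no model.

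**Techniques and earlier work**

$\exists\mathbb{R}$-hardness is known for parametric Markov chains [8], where the graph is given and each parameter has one value by definition. A model of a formula, however, may split a state into many copies with different values, and a predecessor observes only their average. We handle this with a maximum principle. Every state carries a whole candidate solution of a polynomial system, equal to the average of its successors' candidates. At a candidate of maximal norm, averaging is trivial and multiplication is exact.

We borrow two ideas from Chodil and Kučera [5, 6]. The first is to store numbers as probabilities of reaching absorbing labels, in cyclic phases. The second is to protect discrete data by placing it at extreme points of a convex set. They also give a formula with two variable thresholds that forces arbitrarily large models [5, Theorem 4.1]. Their constructions simulate counters. Ours simulates stacks, which gives the polynomial overhead needed for completeness results.

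## 2 Preliminaries

### 2.1 Markov chains

A Markov chain $\mathcal{M}=(S,\mathbf{P},\iota,L)$ has a finite or countable set $S$ of states, a stochastic matrix $\mathbf{P}$, an initial state $\iota$, and a labelling $L$ by sets of atomic propositions. Throughout, $K$ is a subfield of $\mathbb{R}$. The chain is *over $K$* if all entries of $\mathbf{P}$ lie in $K$. In a finite chain over $K$, all until probabilities lie in $K$, because they solve nonsingular linear systems over $K$.

### 2.2 PCTL

We use the standard syntax and semantics [7]:

$$\phi ::= \top \mid a \mid \phi\wedge\phi \mid \neg\phi \mid \mathbb{P}_{\bowtie\lambda}\tau, \qquad \tau ::= \bigcirc\phi \mid \phi\,\mathcal{U}\,\phi \mid \phi\,\mathcal{U}^{\le n}\phi .$$

Here ${\bowtie}\in\{<,\le,=,\ge,>\}$, and $\lambda\in[0,1]$ is rational. Thresholds and step bounds are written in binary. A chain is a *model* of $\phi$ if its initial state satisfies $\phi$.

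We abbreviate $\top\,\mathcal{U}\,\phi$ by $\Diamond\phi$, and $\top\,\mathcal{U}^{\le n}\phi$ by $\Diamond^{\le n}\phi$. The formula $\mathbb{P}_{=1}\Box\phi$ stands for $\mathbb{P}_{=0}\Diamond\neg\phi$, and says that every reachable state satisfies $\phi$.

▶ **Definition 1** ($\mathsf{F}$-formulas). Let $\mathsf{F}$ be one of the operators $\Diamond$ and $\Diamond^{\le2}$. An *$\mathsf{F}$-formula* has the form $\psi_0\wedge\mathbb{P}_{=1}\Box\psi_1$, where $\psi_0$ and $\psi_1$ are Boolean combinations of atomic propositions and of formulas $\mathbb{P}_{\bowtie\lambda}(\mathsf{F}\beta)$ with $\beta$ propositional.

All results below hold for both choices of $\mathsf{F}$.

## 3 Setting and problem statement

▶ **Definition 2** (Simple Markov chains [2]). A *simple* chain is a finite chain with probabilities in $\{0,\frac12,1\}$, whose states are either *visible* (called real in [2]) or *hidden*. The initial state is visible, and every state can reach a visible state. Formulas are evaluated in the *induced chain*, which moves from each visible state to the next visible state encountered.

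Induced chains are rational. The converse holds with polynomial overhead.

▶ **Lemma 3.** *Let $k\ge1$. A rational chain with $N$ states, each of whose rows has a common denominator at most $2^k$, is induced by a simple chain with at most $N+kN^2$ states.*

▶ **Definition 4** (Bounded satisfiability problems). **Input:** A PCTL formula $\phi$ and a bound $b\geq 1$, written in unary unless stated otherwise.

- $\mathrm{BSAT}(K)$: Does $\phi$ have a model over $K$ with at most $b$ states?
- $\mathrm{BSAT}(\mathrm{simple})$: Does $\phi$ have a simple model with at most $b$ states, hidden states included?

The problem studied in [2] is $\mathrm{BSAT}(\mathrm{simple})$. By Lemma 3, counting only visible states gives $\mathrm{BSAT}(\mathbb{Q})$.

The class $\exists\mathbb{R}$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The problem $\mathrm{H10}(\mathbb{Q})$ asks whether a given multivariate integer polynomial has a rational zero. Our main result is the following.

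▶ **Theorem 5.**

1. *$\mathrm{BSAT}(\mathbb{R})$ is $\exists\mathbb{R}$-complete. It is $\exists\mathbb{R}$-hard even under the promise that $\phi$ has either a model with at most $b$ states or no model at all.*
2. *$\mathrm{BSAT}(\mathbb{Q})$ and $\mathrm{H10}(\mathbb{Q})$ are equivalent under polynomial-time many-one reductions.*
3. *For every real algebraic number $\theta$, there is a formula that has a finite model over $K$ if and only if $\theta\in K$.*

*The lower bounds and item 3 hold for $\mathsf{F}$-formulas.*

The main theorem of the preprint [10] states that no algorithm decides $\mathrm{H10}(\mathbb{Q})$ when the number of variables is part of the input. With item 2, it implies that $\mathrm{BSAT}(\mathbb{Q})$ is undecidable. None of our proofs uses [10].

The example in [2, Section 3] needs irrational probabilities with four states, but has a simple model with seven. Item 3 shows that extra states do not always help: for $\theta=\sqrt2$, there is a finite model and no simple one.

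The look-ahead of two steps in Theorem 5 is where these phenomena begin. Call $\phi$ a *one-step formula* if, in every subformula $\mathbb{P}_{\bowtie\lambda}\tau$ with $0<\lambda<1$, the main operator of $\tau$ is $\bigcirc$, or $\mathcal{U}^{\le n}$ with $n\le1$.

▶ **Proposition 6.** *A one-step formula $\phi$ with a $b$-state model has a rational $b$-state model, and a simple model of size polynomial in $b+|\phi|$. On one-step formulas, $\mathrm{BSAT}(\mathbb{R})$ and $\mathrm{BSAT}(\mathbb{Q})$ coincide and are NP-complete.*

The next theorem strengthens [2, Proposition 8].

▶ **Theorem 7.** *There are a fixed $\mathsf{F}$-formula $\Phi_0$ and propositions $a,a'$ such that $\mathrm{BSAT}(\mathrm{simple})$, restricted to the formulas*

$$\Phi(\lambda,\lambda') := \Phi_0\wedge\mathbb{P}_{=\lambda}(\mathsf{F}a)\wedge\mathbb{P}_{=\lambda'}(\mathsf{F}a'),$$

*is NP-complete for unary $b$ and NEXPTIME-complete for binary $b$. Both lower bounds hold under the promise that negative instances have no model at all. For binary $b$, the problem for arbitrary formulas is also NEXPTIME-complete.*

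Finally, we strengthen the hardness of approximation in [2, Proposition 9]. That smallest models admit no computable size bound already follows from [5]. The corollary identifies how hard it is to separate a given bound from an enormous one.

▶ **Corollary 8.** *Let $g$ be computable, and consider inputs $(\phi,b)$ of size $n$ in which $\phi$ has a simple model. It is $\exists\mathbb{R}$-hard to distinguish the case that some model has at most $b$ states from the case that all models have more than $g(n)$ states. For simple models and binary $b$, this is NEXPTIME-hard.*

Sections 4 and 5 give the constructions. The appendices derive the statements above.

## 4 Reduction from averaging systems

We first isolate what we need from PCTL: linear constraints between the values at a state and the average values at its successors.

▶ **Definition 9** (Averaging systems). An *averaging system* $\mathcal{A}$ has a finite nonempty set of *modes* and variables $z_1,\dots,z_d$, with $d\ge1$. It has a finite set $\Gamma_q$ of constraints for each mode $q$, and a finite set $\Gamma_{\mathrm{init}}$. A constraint has the form

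$$\sum_i k_i z_i+\sum_i k'_i\bar z_i\bowtie r,$$

with integers $k_i,k'_i$ and rational $r$. We let the integer $C\ge1$ bound all $|k_i|$ and $|k'_i|$.

A *realisation* is a Markov chain with state set $T$ and matrix $\mu$, together with a mode for each state and functions $z_i:T\to[0,1]$. With

$$\bar z_i(t):=\sum_{t'}\mu(t,t')\,z_i(t'),$$

every state must satisfy the constraints of its mode, and the initial state must also satisfy $\Gamma_{\mathrm{init}}$. The realisation is *over $K$* if $\mu$ and all $z_i$ take values in $K$.

▶ **Lemma 10.** *In time polynomial in $|\mathcal{A}|$ and $C$, one can construct an $\mathsf{F}$-formula $\phi_{\mathcal{A}}$ with the following properties.*

1. *A finite realisation over $K$ with $N$ states yields a model over $K$ with $2N+8Cd$ states. If the numbers in the realisation are rational with common denominator $D$, then the probabilities of the model have common denominator $36CdD^3$.*
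2. *Every model yields a realisation. A finite model over $K$ with $N$ states yields a realisation over $K$ with at most $N$ states.*

### 4.1 The formula

Let $\rho=\frac12$ if $\mathsf{F}=\Diamond^{\le2}$, and $\rho=\frac23$ if $\mathsf{F}=\Diamond$. Put $\alpha=\rho/(6Cd)$.

We use one proposition for each mode. For each *phase* $p\in\{0,1\}$, we use a proposition $\mathsf{core}_p$ and a set of *sink* propositions

$$A_p=\{a^p_{i,c,\sigma}\mid 1\le i\le d,\ 1\le c\le 2C,\ \sigma\in\{+,-\}\}.$$

Inside a formula, a set of propositions denotes its disjunction. We write $[\beta]_s$ for the probability of $\mathsf{F}\beta$ from $s$. A state $s$ labelled $\mathsf{core}_p$ will store its own values in the sinks of phase $p$, and observe the averages in the other sinks:

$$[a^p_{i,c,+}]_s=\alpha(1+z_i(s)),\qquad [a^p_{i,c,-}]_s=\alpha(2-z_i(s)), \tag{1}$$

$$[a^{1-p}_{i,c,+}]_s=\tfrac{\alpha}{2}(1+\bar z_i(s)),\qquad [a^{1-p}_{i,c,-}]_s=\tfrac{\alpha}{2}(2-\bar z_i(s)). \tag{2}$$

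For a constraint $\gamma$ as in Definition 9, let

$$B=\{a^p_{i,c,\operatorname{sign}k_i}\mid c\le|k_i|\}\cup\{a^{1-p}_{i,c,\operatorname{sign}k'_i}\mid c\le2|k'_i|\}.$$

Let $\kappa$ be the sum of the positive coefficients of $\gamma$, plus twice the sum of the absolute values of the negative ones. We define

$$\gamma^p:=\mathbb{P}_{\bowtie\,\alpha(\kappa+r)}(\mathsf{F}B).$$

If the threshold is outside $[0,1]$, we use the corresponding truth constant. Suppose that (1) and (2) hold, and that the events $\mathsf{F}a$ for different sinks $a$ are disjoint. Then

$$[B]_s=\alpha\Big(\kappa+\sum_i k_iz_i(s)+\sum_i k'_i\bar z_i(s)\Big), \tag{3}$$

so $\gamma^p$ holds at $s$ exactly when $\gamma$ does.

Let $\psi$ be the conjunction of the following requirements, over all indices.

- **(F1)** Exactly one proposition in $\{\mathsf{core}_0,\mathsf{core}_1\}\cup A_0\cup A_1$ holds, and exactly one mode holds.
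- **(F2)** $a\to\mathbb{P}_{=0}(\mathsf{F}\neg a)$, for every sink $a$.
- **(F3)** $\mathsf{core}_p\to\mathbb{P}_{=1/2}(\mathsf{F}\,\mathsf{core}_{1-p})\wedge\mathbb{P}_{=1/2}(\mathsf{F}(\mathsf{core}_{1-p}\vee A_{1-p}))\wedge\mathbb{P}_{=\rho/2}(\mathsf{F}A_{1-p})$.
- **(F4)** $\mathsf{core}_p\to\mathbb{P}_{=3\alpha}(\mathsf{F}(a^p_{i,c,+}\vee a^p_{i,c',-}))\wedge\mathbb{P}_{\ge\alpha}(\mathsf{F}a^p_{i,c,+})\wedge\mathbb{P}_{\le2\alpha}(\mathsf{F}a^p_{i,c,+})$.
- **(F5)** $\mathsf{core}_p\wedge q\to\gamma^p$, for every $\gamma\in\Gamma_q$.

The formula is

$$\phi_{\mathcal{A}}:=\mathsf{core}_0\wedge\bigwedge_{\gamma\in\Gamma_{\mathrm{init}}}\gamma^0\wedge\mathbb{P}_{=1}\Box\psi.$$

### 4.2 The models

**Proof of Lemma 10(1).** The model has a state $(t,p)$ for each $t\in T$ and each phase $p$, labelled by $\mathsf{core}_p$ and the mode of $t$. It starts in the phase-0 copy of the initial state. For each sink $a$, it has one absorbing state, labelled by $a$ and an arbitrary mode.

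For $a\in A_p$, let $g_a(t)$ be the corresponding right-hand side of (1). Then $\alpha\le g_a\le2\alpha$ and $\sum_{a\in A_p}g_a=\rho$. Define

$$e_a=\begin{cases}g_a&\text{if }\mathsf{F}=\Diamond^{\le2},\\ g_a-\frac14\mu^2g_a&\text{if }\mathsf{F}=\Diamond.\end{cases}$$

In both cases $e_a>0$ and $\sum_{a\in A_p}e_a=\frac12$. From $(t,p)$, the model moves to $(t',1-p)$ with probability $\mu(t,t')/2$, and to $a\in A_p$ with probability $e_a(t)$. The claims about size, field and denominator follow directly.

Fix $a\in A_p$ and put $h(t)=[a]_{(t,p)}$. For $\Diamond^{\le2}$, we have $h=e_a=g_a$. For $\Diamond$, we have $h=e_a+\frac14\mu^2h$, whose unique solution is $g_a$. This proves (1). From $(t,1-p)$, the probability of $\mathsf{F}a$ is $\frac12(\mu g_a)(t)$ in both cases, which proves (2).

Requirements (F1)–(F4) now hold by construction. Requirement (F5) and the initial constraints hold by (3). ◀

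**Proof of Lemma 10(2).** Take a model and discard its unreachable states, so that $\psi$ holds everywhere. Let $S_p$ be the set of states labelled $\mathsf{core}_p$.

By (F1) and (F2), a path that meets a sink label keeps it forever. The events $\mathsf{F}a$ are therefore disjoint. By (F4), each $s\in S_p$ has values $z_i(s)\in[0,1]$ satisfying (1). In particular, $[A_p]_s=\rho$.

No transition leads from $S_p$ to a state with a label in $A_{1-p}$. Such a transition would make the second probability in (F3) strictly larger than the first.

We claim that each $s\in S_p$ has a distribution $\mu(s,\cdot)$ on $S_{1-p}$ such that

$$[a]_s=\tfrac12\sum_t\mu(s,t)\,[a]_t\qquad\text{for all }a\in A_{1-p}. \tag{4}$$

For $\mathsf{F}=\Diamond$, let $\mu(s,t)$ be twice the probability of first entering $S_{1-p}$ at $t$. By (F3), this is a distribution. Every path from $s$ to a label in $A_{1-p}$ first passes through $S_{1-p}$, so the Markov property gives (4).

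For $\mathsf{F}=\Diamond^{\le2}$, write $\mathbf{P}(t,\beta)$ for the probability of moving from $t$ to a state satisfying $\beta$ in one step. For $a\in A_{1-p}$, we have

$$[a]_s=\sum_{t\in S_{1-p}}\mathbf{P}(s,t)\,\mathbf{P}(t,a).$$

Summing over $a$, and using (F3) and $\mathbf{P}(t,A_{1-p})\le[A_{1-p}]_t=\frac12$, gives

$$\tfrac14=\sum_{t\in S_{1-p}}\mathbf{P}(s,t)\,\mathbf{P}(t,A_{1-p})\le\tfrac12\sum_{t\in S_{1-p}}\mathbf{P}(s,t)\le\tfrac14.$$

Both inequalities are thus equalities. Hence $\mu(s,t):=2\mathbf{P}(s,t)$ is a distribution on $S_{1-p}$, and each $t$ in its support has $\mathbf{P}(t,A_{1-p})=[A_{1-p}]_t$. Since $\mathbf{P}(t,a)\le[a]_t$ for each $a$, equality holds for each $a\in A_{1-p}$. This proves (4).

Equations (1) and (4) imply (2). By (3), the chain $\mu$ on $S_0\cup S_1$, started in $\iota$, is a realisation. If the model is finite and over $K$, then all the numbers used lie in $K$. ◀

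## 5 Two encodings

### 5.1 Quadratic equations

A *box system* $E$ has variables $x_1,\dots,x_n$ ranging over $[0,1]$. It consists of polynomial equations of degree at most two, with integer coefficients written in unary, and possibly of *positivity conditions* $x_i>0$.

▶ **Lemma 11.** *From $E$, one can compute in polynomial time an $\mathsf{F}$-formula $\phi_E$ and a unary bound $b$ such that the following hold for every $K$.*

1. *If $E$ has a solution in $K^n$, then $\phi_E$ has a model over $K$ with $b$ states.*
2. *If $\phi_E$ has a finite model over $K$, of any size, then $E$ has a solution in $K^n$.*
3. *If $E$ has no positivity conditions and $\phi_E$ has any model, then $E$ has a real solution.*

**Proof.** We define an averaging system with modes $0,\dots,n$ and variables $x_i,w_i,y_{ij}$ for $1\le i,j\le n$. It has no initial constraints. Mode $q$ requires, for all $i,j$:

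- $w_i=1$ and $y_{ij}=x_j$ if $i=q$, and $w_i=y_{ij}=0$ otherwise;
- $\bar x_i=x_i$ and $n\bar w_i=x_i$;
- all conditions of $E$, with each monomial $x_ix_j$ replaced by $n\bar y_{ij}$.

Let $\phi_E$ be the formula of Lemma 10, and let $b=2(n+1)+8Cd$. Both have polynomial size.

Given a solution $\xi$, take one state for each mode, with $x=\xi$ everywhere and $w,y$ as the mode prescribes. Every state moves to state $i\ge1$ with probability $\xi_i/n$, and to state $0$ otherwise. Then $n\bar w_i=\xi_i$ and $n\bar y_{ij}=\xi_i\xi_j$, so this is a realisation. Item 1 follows.

Conversely, consider any realisation, and let $M=\sup_t\|x(t)\|^2$ in the Euclidean norm. Since $\bar x=x$, we have

$$V(t):=\sum_{t'}\mu(t,t')\|x(t')-x(t)\|^2=\sum_{t'}\mu(t,t')\|x(t')\|^2-\|x(t)\|^2\le M-\|x(t)\|^2.$$

The successors of $t$ with mode $i$ have total probability $\bar w_i(t)=x_i(t)/n$. The Cauchy–Schwarz inequality therefore gives

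$$|n\bar y_{ij}(t)-x_i(t)x_j(t)|=n\Big|\sum_{t'\text{ of mode }i}\mu(t,t')\big(x_j(t')-x_j(t)\big)\Big|\le n\sqrt{V(t)}. \tag{5}$$

If the realisation is finite and over $K$, then some state $t$ attains $M$. There $V(t)=0$, so by (5) the vector $x(t)\in K^n$ solves $E$. This proves item 2.

In general, choose states $t_k$ with $\|x(t_k)\|^2\to M$. By compactness, we may assume that $x(t_k)$ converges to some $\xi\in[0,1]^n$. For each equation $f=0$ of $E$, inequality (5) gives $f(x(t_k))\to0$, and so $f(\xi)=0$. This proves item 3. ◀

For example, the equation $2x^2=1$ gives $n=1$, $d=3$ and $C=2$. Its formula has a model with 52 states and no simple model.

### 5.2 Two-stack machines

A *two-stack machine* has finitely many locations, an initial location $\ell_0$, and two stacks over $\{1,3\}$. An instruction $(\ell,\mathit{op},\ell')$ leads from $\ell$ to $\ell'$. The operation $\mathit{op}$ either pushes a symbol, pops a specified symbol, tests a stack for emptiness, or does nothing. Pops and tests are enabled only when they succeed. The machine may be nondeterministic. Initially, the first stack holds the input and the second is empty.

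Following Siegelmann and Sontag [12], we encode a stack, top first, by

$$\operatorname{val}(\delta_1\cdots\delta_m)=\sum_i\delta_i4^{-i}.$$

This map is injective. Its value is $0$ for the empty stack, lies in $[\frac14,\frac12)$ if the top symbol is $1$, and lies in $[\frac34,1)$ if the top symbol is $3$.

An instruction acts on the value of stack $j$ by a map $x\mapsto u_jx+v_j$. The pair $(u_j,v_j)$ is $(\frac14,\frac\delta4)$ for pushing $\delta$, is $(4,-\delta)$ for popping $\delta$, and is $(1,0)$ otherwise. Popping $\delta$ is enabled exactly when $4x-\delta\in[0,1]$.

▶ **Lemma 12.** *For every two-stack machine $U$, there are an $\mathsf{F}$-formula $\Phi_0$, propositions $a,a'$, and a polynomial-time map from inputs $w$ to formulas $\Phi_w=\Phi(\lambda,\lambda')$ of the shape in Theorem 7, with the following properties.*

1. *If $U$ has an infinite computation on $w$ that visits only $N<\infty$ distinct configurations, then $\Phi_w$ has a simple model of size polynomial in $N+|w|$.*
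2. *If $\Phi_w$ has a model, then $U$ has an infinite computation on $w$. If the model has $N$ states, then some such computation visits at most $N$ distinct configurations.*

**Proof.** The averaging system has a *run mode* for each instruction, and a *check mode* for each pair $(\delta_1,\delta_2)\in\{0,1,3\}^2$. Its variables are $x_j,y_j,X_j,Y_j$ for $j=1,2$, and an indicator for each mode. An indicator is required to be $1$ in its own mode and $0$ in all others. Constraints on the averages of indicators then prescribe the probability of moving to any given set of modes.

The run mode $(\ell,\mathit{op},\ell')$ requires probability $\frac12$ of moving to the instructions that leave $\ell'$, and probability $\frac12$ of moving to the check modes. For $j=1,2$, it requires

$$X_j=Y_j=0,\qquad 2\bar X_j=x_j,\qquad 2\bar Y_j=y_j,$$

$$2\bar x_j=u_jx_j+v_j,\qquad 2\bar y_j=u_j^2y_j+2u_jv_jx_j+v_j^2,$$

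with denominators cleared. If $\mathit{op}$ tests stack $j$ for emptiness, it also requires $x_j=0$.

The check mode $(\delta_1,\delta_2)$ requires probability $1$ of moving to the check modes, and

$$x_j=y_j=0,\qquad \bar X_j=4X_j-\delta_j,\qquad \bar Y_j=16Y_j-8\delta_jX_j+\delta_j^2.$$

Put $\xi=\operatorname{val}(w)$. The initial constraints say that the mode is an instruction leaving $\ell_0$, that $x_2=y_2=0$, and that $x_1=\xi$ and $y_1=\xi^2$.

Let $\Phi_w$ be the formula of Lemma 10. Only the last two constraints depend on $w$. They translate to $\mathbb{P}_{=\alpha(1+\xi)}(\mathsf{F}a)$ and $\mathbb{P}_{=\alpha(1+\xi^2)}(\mathsf{F}a')$, for fixed sinks $a,a'$ and fixed $\alpha$. So $\Phi_w$ has the required shape.

*Item 1.* For each visited configuration, choose an enabled instruction that leads to a visited configuration. Create a run state with this mode, with $x_j$ the value of stack $j$ and $y_j=x_j^2$.

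Create a check state for each pair of stacks obtained from a visited configuration by removing both top symbols zero or more times, where an empty stack stays empty. Its mode lists the top symbols, with $0$ for an empty stack. It has $X_j$ equal to the value of stack $j$, and $Y_j=X_j^2$.

A run state moves with probability $\frac12$ to the next run state, and with probability $\frac12$ to the check state of its own stacks. A check state moves to the pair with both top symbols removed. All constraints hold by substitution.

Stacks have height at most $h=|w|+N$. The realisation therefore has at most $N(h+2)$ states and common denominator $16^h$. Lemmas 10 and 3 give a simple model of polynomial size.

*Item 2.* Take the realisation given by Lemma 10. We first show that $y_j\ge x_j^2$ at every run state.

Let $\Delta$ be the supremum of $X_j^2-Y_j$ over the check states, which is finite. At each check state, the constraints and Jensen's inequality give

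$$16(X_j^2-Y_j)=\bar X_j^2-\bar Y_j\le\Delta.$$

Hence $16\Delta\le\Delta$, so $\Delta\le0$. At a run state, $(x_j,y_j)$ is an average of the pairs $(X_j,Y_j)$ of its check successors. Convexity gives $y_j\ge x_j^2$.

Say that a run state *represents* a configuration if its instruction leaves the location of that configuration and, for both $j$, the value of stack $j$ is $x_j$ and $y_j=x_j^2$. The initial state represents the initial configuration.

Suppose that $t$ represents a configuration, and put $\zeta=u_jx_j(t)+v_j$. Let $\mathbb{E}$ denote the average over the run successors of $t$, with weights $2\mu(t,\cdot)$. The constraints give $\mathbb{E}x_j=\zeta$ and $\mathbb{E}y_j=\zeta^2$. Consequently,

$$\mathbb{E}(x_j-\zeta)^2+\mathbb{E}(y_j-x_j^2)=0.$$

Both averaged quantities are nonnegative, so every run successor has $x_j=\zeta$ and $y_j=\zeta^2$.

In particular, $\zeta\in[0,1]$, which shows that the instruction is enabled if it is a pop. If it is an emptiness test, it is enabled because $x_j(t)=0$. Thus every run successor represents the next configuration.

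Run successors always exist, so we obtain an infinite computation. Distinct configurations are represented by distinct states, which gives the bound $N$. ◀

## 6 Conclusion

For unary bounds, the complexity of bounded satisfiability depends on the probabilities allowed. It is $\exists\mathbb{R}$-complete over the reals, and equivalent to $\mathrm{H10}(\mathbb{Q})$ over the rationals. A search through simple models can miss a finitely satisfiable formula at every bound, although for one-step formulas it succeeds with polynomial overhead. That search is already hard for a single formula with two variable thresholds.

For $\mathrm{BSAT}(\mathbb{R})$ with binary $b$, Theorem 7 gives NEXPTIME-hardness, but we have not determined the exact complexity. We also do not know whether the promise problem in Theorem 5(1) remains $\exists\mathbb{R}$-hard for a single formula with variable thresholds.

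## A Proof of Lemma 3

**Proof.** We use a standard coin-tossing tree with restarts; compare [9]. Let the row of a state $s$ be $(n_1/D,\dots,n_N/D)$, with $D\le2^k$. Divide $\{0,\dots,2^k-1\}$ into consecutive blocks of sizes $n_1,\dots,n_N,2^k-D$.

The hidden states for $s$ are the whole range, and those ranges obtained by repeated halving that meet more than one block. There are at most $N$ of them at each of $k$ depths.

The state $s$ moves to the whole range, and each hidden state tosses a coin to select one of its halves. If this half meets several blocks, the chain moves to it. If it lies in block $j\le N$, the chain moves to the $j$th visible state. If it lies in the last block, the chain returns to the whole range.

Each attempt selects state $j$ with probability $n_j/2^k$. Hence $j$ is eventually selected with probability $n_j/D$. ◀

## B Proof of Theorem 5

**Proof.** *Upper bounds.* We adapt the encodings of [2, 4] to obtain one existential formula that works over every ordered subfield $K$. By adding unreachable states, we may ask for exactly $b$ states.

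We use variables for a stochastic matrix $\mathbf{P}$, a variable $\mathsf{sat}_\psi(s)\in\{0,1\}$ for each state subformula, and a variable $\mathsf{val}_\tau(s)\ge0$ for each path subformula. Boolean connectives, threshold comparisons and $\mathsf{sat}_\phi(\iota)=1$ are expressed directly. For $\tau=\bigcirc\psi$, we require $\mathsf{val}_\tau=\mathbf{P}\,\mathsf{sat}_\psi$.

For an until formula with operands $\psi_1,\psi_2$, put $g=\mathsf{sat}_{\psi_2}$ and $u=\mathsf{sat}_{\psi_1}(1-g)$. If the step bound is $n$, we require $\mathsf{val}_\tau=\mathbf{Q}^ng$, where $\mathbf{Q}$ is $\mathbf{P}$ with the states satisfying $u=0$ made absorbing. Repeated squaring expresses this with $O(\log n)$ matrices of fresh variables.

If there is no step bound, we require

$$\mathsf{val}_\tau(s)=g(s)+u(s)\sum_t\mathbf{P}(s,t)\,\mathsf{val}_\tau(t).$$

We also add a rank variable for each state. Every state with $u=1$ and positive value must have a successor with positive value and smaller rank. The true probabilities satisfy this, with distances as ranks. Conversely, the ranks force value $0$ wherever the true probability is $0$, and the remaining linear system has a unique solution.

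The resulting formula has polynomial size. For $K=\mathbb{R}$, this gives membership in $\exists\mathbb{R}$.

Over $\mathbb{Q}$, nonnegativity means being a sum of four squares, and being nonzero means having an inverse. After pushing negations to the atoms, every atom thus becomes an existentially quantified equation. Disjunctions become products, and conjunctions become sums of squares. Naming all intermediate terms by fresh variables gives a quadratic system of polynomial size. The sum of the squares of its polynomials is an instance of $\mathrm{H10}(\mathbb{Q})$.

*Lower bound in item 1.* By [1], it is $\exists\mathbb{R}$-hard to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$. Substitute $(1+3x)/2$ for each variable $x$, and clear denominators. This gives a box system with bounded coefficients and no positivity conditions. Items 1 and 3 of Lemma 11 give the reduction, including the promise.

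*Lower bound in item 2.* By naming intermediate results, a polynomial equation becomes a system of polynomial size with equations $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=x_k$. Substitute $x_i=(p_i-q_i)/z$, clear denominators, and require $z>0$.

The new equations are homogeneous, have degree at most two, and have bounded coefficients. A rational solution of the original system gives one with $p_i,q_i\ge0$ and $z=1$, which can be scaled into $[0,1]$. Conversely, a rational solution of this box system gives one of the original system. Items 1 and 2 of Lemma 11 complete the reduction.

*Item 3.* Subtracting an integer, we may assume that $\theta\in[0,1)$. Let $f$ be an integer polynomial of degree $m\ge1$ with root $\theta$. Choose rationals $r<r'$ such that $\theta$ is its only root in $[r,r']$.

Take variables $x_1,\dots,x_m,z$. Require $x_{i+1}=x_1x_i$ for $i<m$, require $x_1=r+(r'-r)z$, and write $f(x_1)=0$ linearly in the $x_i$. After clearing denominators, this is a box system with exactly one solution. The coordinates of that solution generate $\mathbb{Q}(\theta)$, so Lemma 11 gives the required formula. ◀

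## C Proof of Proposition 6

**Proof.** Take a model with $b$ states. Fix its labelling, its graph of positive transitions, and the truth values of all subformulas. In a finite chain, whether a path formula has probability $0$, probability $1$, or neither depends only on the graph and the truth values of its operands.

Now consider a subformula with threshold $0<\lambda<1$. With its operands fixed, its probability at $s$ is a constant or a sum of entries in row $s$. Preserving the graph and all comparisons with thresholds therefore imposes a feasible system of strict and weak linear inequalities on each row. Such a system has a rational solution of polynomial bit length [11, Chapter 10].

Replace each row by such a solution. By induction on subformulas, all truth values are preserved. Lemma 3 then gives the simple model.

For membership in NP, guess this rational chain and check the formula. Large step bounds occur only with thresholds $0$ and $1$. The sets of states where a bounded until has positive probability, or probability $1$, are obtained by iterating monotone maps on sets of states. They stabilise within $b$ steps, so the check takes polynomial time. NP-hardness holds already for propositional formulas. ◀

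## D Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** For the upper bounds, guess a simple chain, compute its induced chain, and apply model checking [7]. This takes time polynomial in $b$, in $|\phi|$, and in the numerical values of the step bounds. It gives membership in NEXPTIME in general, and in NP for the formulas $\Phi(\lambda,\lambda')$ with unary $b$.

Two stacks simulate a Turing machine tape with polynomial overhead. We can therefore fix a nondeterministic machine $U$ that behaves as follows. On input $1w$, it decides whether $w$ encodes a satisfiable Boolean formula, in polynomial time. On input $3w$, it decides whether $w$ belongs to a fixed NEXPTIME-complete language, in exponential time. Every branch finishes within the respective time bound. An accepting branch then idles forever in one configuration, and a rejecting branch has no enabled instruction.

Apply Lemma 12 to $U$. A rejected input has no infinite computation, so its formula has no model. For an accepted input, the formula has a simple model whose size is at most a fixed polynomial in the time bound and the input length. Let $b$ be the value of this polynomial. It can be written in polynomial time, in unary in the first case and in binary in the second. ◀

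**Proof of Corollary 8.** Put $G(m)=\max_{k\le m^2}g(k)$. Take a deterministic two-stack machine that, on input $1^m$, visits more than $G(m)$ distinct configurations and then idles. Lemma 12 gives formulas $\Psi_m$ of size $O(m)$. Each $\Psi_m$ has a simple model, and all its models have more than $G(m)$ states.

Let $(\phi,b)$ be an instance of size $m$ of the promise problem in Theorem 5(1), or of that in Theorem 7 with binary $b$. By padding $\phi$, we may assume that $(\phi\vee\Psi_m,b)$ has size $n\le m^2$.

The new formula always has a simple model. In a positive instance, it retains the model with at most $b$ states. In a negative instance, $\phi$ is unsatisfiable, so every model satisfies $\Psi_m$ and has more than $G(m)\ge g(n)$ states. ◀
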